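# Exact Max-margin Training from k-Best Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-margin learners for sequence labeling often update on the k best outputs, yet their standard guarantees do not improve with k. We explain what a list contributes in terms of its *depth*, the score difference between the best structure and the best one left out. With lists of depth r, a fully reoptimized LaRank finds the exact structural SVM solution in Õ(1 + CR²/r) epochs, in any dimension. An accelerated version needs Õ(1 + √(CR²/r)) epochs, which is optimal up to logarithms. We then consider slightly randomized Hamming costs, for which the probability of a shallow list has exponent ⌊log₂k⌋ + 1. This gives explicit rates in k and a sharp threshold for one-pass training. After a warm-up whose length is independent of the sample size, one 4-best list per example reproduces the batch SVM exactly, at every later time, with high probability. No algorithm achieves this with 3-best lists.

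**Keywords:** structured learning, k-best approach, max-margin training, LaRank, smoothed analysis

## 1. Introduction

A structural support vector machine has one constraint for every possible output of every training example. A learner discovers these constraints by calling a decoder, so training is usually measured in epochs of one call per example. In sequence labeling, a decoder that has filled its Viterbi table can return several further sequences at little extra cost.

Mančev and Todorović [1] built k-best versions of the perceptron, passive-aggressive, sequential dual and LaRank algorithms. They observed gains for small k, notably in one-pass training, and pointed out that the role of k lacked a theory. Their own bounds are no better for k > 1 than for k = 1. Some assumption is unavoidable here: if every wrong label has k identical copies, a list may consist of copies of a single constraint.

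We show that lists allow the *exact* optimum to be found in very few epochs, and we quantify the dependence on k. Our contributions are the following.

- **A convergence theorem for arbitrary data** (Theorems 1 and 2). Lists of depth r give the rate of a loss smoothed at scale r, without the bias of smoothing. The accelerated rate is optimal up to logarithms among randomized algorithms.
- **Explicit dependence on k** (Theorem 3). Take any data set with perturbed costs, and C below a threshold independent of the sample size and the dimension. The error then falls geometrically to a level that decreases polynomially in k.
- **A sharp threshold for one-pass training** (Theorems 4 and 5). Four-best lists suffice for exact agreement with the batch SVM, and three-best lists do not.

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 presents the algorithms and theorems, and Section 5 discusses their scope. Two longer proofs are in the Appendix.

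## 2. Related work

Training on k-best lists goes back to k-best MIRA [2], and one-pass LaRank is due to Bordes et al. [3]. The usual analyses of cutting planes [4] and block-coordinate Frank–Wolfe [5] use only the best structure. The latter needs O(1 + CR²/ε) epochs for normalized error ε. Linear rates are known for smooth losses [6], and for Frank–Wolfe variants with constants that depend on the geometry of the dual polytope [7]. Dong et al. [8] avoid condition numbers, at the price of a number of subgradient calls per function proportional to its dimension.

Two works on lists are closest to ours. Pillutla et al. [9] use top-k decoding to evaluate a smoothed hinge loss, obtaining an ε^{-1/2} rate when the evaluation is exact. They note that it is exact whenever the smoothing parameter is at most what we call the depth, and otherwise treat the truncation as a heuristic. Ding, Fan and Udell [10] prove finite termination of a k-best Frank–Wolfe method under strict complementarity and quadratic growth. They need a gap only at the optimum, which is less than Theorem 1(b) requires. Their bound, however, is polynomial in the smoothness constant and diameter of the whole dual problem, which grow with the number N of examples. Our epoch bounds are logarithmic in N.

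Averaged stochastic gradient descent can match the asymptotic accuracy of a batch estimator in one pass [11], but it does not return the batch solution. Exact computation from a rough preliminary estimate is familiar for medians [12] and quantile regression [13]. Theorem 4 uses the same idea.

Our perturbation model is a form of smoothed analysis [14]. The gap between the two best solutions of a perturbed problem was bounded by Beier and Vöcking [15]. Bounds for many best solutions, with an exponent logarithmic in their number, are due to Röglin and Teng [16]. Lemma 2 is a version with the exact exponent and a base independent of k. Theorem 2 uses proximal acceleration [17], the hard function of Nemirovski and Yudin [18], and a barrier against large queries in the spirit of [19].

## 3. Structural support vector machines

Example n has a finite set of structures $\mathcal Y_n$ containing the correct structure $y^n$. The cost satisfies $0\le L(y^n,y)\le\Lambda$ and vanishes at $y=y^n$. Put $\Delta F_n(y)=F(x^n,y^n)-F(x^n,y)\in\mathbb R^d$, and define scores and losses by

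$$s_{n,y}(w)=L(y^n,y)-w^\top\Delta F_n(y),\qquad \ell_n(w)=\max_{y\in\mathcal Y_n}s_{n,y}(w).$$

A structure attaining the maximum is *active* at w. We assume $\|F(x^n,y)-F(x^n,y')\|\le R$, so the difference of two scores of one example is R-Lipschitz. The structural SVM solution $w^*$ minimizes

$$P(w)=\tfrac12\|w\|^2+C\sum_{n=1}^N\ell_n(w). \tag{1}$$

Fix an optimal dual solution $\alpha\ge0$. It satisfies $\sum_y\alpha_{n,y}=C$ and $w^*=\sum_{n,y}\alpha_{n,y}\Delta F_n(y)$, and it is supported on structures active at $w^*$. Consequently, for every w,

$$\tfrac12\|w\|^2+\sum_{n,y}\alpha_{n,y}s_{n,y}(w)=P(w^*)+\tfrac12\|w-w^*\|^2. \tag{2}$$

Given nonempty working sets $S_n\subseteq\mathcal Y_n$, let $\ell^S_n$ be the maximum score over $S_n$. Let $P_S$ be the corresponding objective and $w_S$ its minimizer. The dual suboptimality is $h=P(w^*)-P_S(w_S)\ge0$, and it cannot increase when the working sets grow. Since $P\ge P_S$ and $P_S$ is 1-strongly convex,

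$$\|w_S-w^*\|^2\le 2h. \tag{3}$$

Subtracting $P_S(w_S)$ from (2) gives

$$h+\tfrac12\|w_S-w^*\|^2=\sum_{n,y}\alpha_{n,y}\big(s_{n,y}(w_S)-\ell_n^S(w_S)\big). \tag{4}$$

In particular, $w_S=w^*$ once every $S_n$ contains all structures active at $w^*$.

A decoder call on example n at w returns a list $B_n(w)$, together with the costs and feature vectors of its members. The *k-best list* consists of the k structures of highest score, with ties broken in a fixed order. The *r-list* consists of all y with $s_{n,y}(w)>\ell_n(w)-r$. It is obtained by continuing the k-best enumeration until the score has dropped by r. The *depth* of a list is

$$G_n(w)=\ell_n(w)-\max_{y\notin B_n(w)}s_{n,y}(w),$$

with $G_n(w)=\infty$ if nothing is omitted. An *epoch* is N calls.

**Lemma 1.** *If the k-best list at u omits a structure that is active at v, then for every w the k-best depth satisfies $G_n(w)\le R\|u-w\|+R\|v-w\|$.*

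*Proof.* Let y be the omitted structure. Then $s_{n,y}(w)\ge\ell_n(w)-R\|v-w\|$. Each of the k structures listed at u has score at least $s_{n,y}(w)-R\|u-w\|$ at w. So k + 1 structures are within the stated distance of $\ell_n(w)$. ∎

## 4. Exact training from k-best lists

### 4.1. k-best LaRank on arbitrary data

Algorithm 1 is the k-best LaRank of [1] with two changes. Examples are drawn uniformly, and the optimization over stored structures, which needs no decoding, is run to convergence.

**Algorithm 1: k-best LaRank with full reoptimization**

```
S_n ← {y^n} for all n;  w ← 0
repeat
    draw n uniformly from {1,…,N}
    S_n ← S_n ∪ B_n(w)          /* one decoder call */
    w ← w_S
```

For r > 0 define

$$X_r=\sup_w\Big(\#\{n:G_n(w)<r\}-\frac{\|w-w^*\|^2}{2Cr}\Big).$$

This quantity counts shallow lists, with a discount away from the optimum. It depends only on the problem and the type of list. Always $0\le X_r\le N$, and $X_r=0$ for r-lists.

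**Theorem 1.** *Let r > 0 and $\kappa=\min\{1,r/(CR^2)\}$. Run Algorithm 1 with k-best lists or with r-lists.*

*(a) After Q epochs,*

$$\mathbb E\,h\le CN(\Lambda+r)\,e^{-\kappa Q/2}+2CrX_r .$$

*(b) If $X_r=0$, then with probability at least $1-\delta$ the algorithm holds $w=w^*$ after*

$$\Big\lceil\frac2\kappa\ln\Big(1+\frac{4CNR^2(\Lambda+r)}{r^2\delta}\Big)\Big\rceil+\Big\lceil\ln\frac{2N}\delta\Big\rceil\quad\text{epochs.}$$

For k-best lists, r appears only in the analysis, so the algorithm satisfies the bound for the best r. The idea is that a call can help in two ways: it can raise the dual objective, or it can store structures that carry optimal dual mass. We use a potential that credits both.

*Proof.* Consider one step, with $w=w_S$. Define

$$v_n=\ell_n(w)-\ell_n^S(w),\qquad U_n=\sum_{y\notin S_n}\alpha_{n,y},\qquad U_n'=\sum_{y\notin S_n\cup B_n(w)}\alpha_{n,y}.$$

Let $U=\sum_nU_n$ and $\Phi=h+\kappa rU$.

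First we bound the right side of (4). The bracket is at most 0 for $y\in S_n$, and at most $v_n$ for every y. If y is unlisted and $G_n(w)\ge r$, it is at most $v_n-r$. Since $U_n'\le C$,

$$h+\tfrac12\|w-w^*\|^2\le\sum_n(U_nv_n-rU_n')+Cr\,\#\{n:G_n(w)<r\}.$$

By the definition of $X_r$,

$$\sum_n(U_nv_n-rU_n')\ge h-CrX_r. \tag{5}$$

Next suppose that example n is drawn, giving working sets $S'$. Its list contains a structure $\tilde y$ active at w. The function $s_{n,\tilde y}-\ell_n^S$ is R-Lipschitz and equals $v_n$ at w. Also $\ell_n^{S'}-\ell_n^S\ge\max\{0,\ s_{n,\tilde y}-\ell_n^S\}$. Hence, for all u and all $a\in[0,C]$,

$$P_{S'}(u)\ge P_S(w)+\tfrac12\|u-w\|^2+a\,(v_n-R\|u-w\|)\ge P_S(w)+av_n-\tfrac12a^2R^2.$$

Take $a=\kappa U_n$. Because $\kappa U_nR^2\le r$, the value h decreases by at least $\kappa U_n(v_n-r/2)$. At the same time U decreases by $U_n-U_n'$. Thus Φ decreases by at least

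$$\kappa\big(U_nv_n-rU_n'+\tfrac12rU_n\big).$$

Averaging over n and using (5), the expected decrease is at least

$$\frac\kappa N\Big(h+\tfrac12rU-CrX_r\Big)\ge\frac{\kappa}{2N}\big(\Phi-2CrX_r\big).$$

Initially $h=P(w^*)\le P(0)\le CN\Lambda$ and $U\le CN$. Iterating the inequality proves (a).

For (b), apply (a) and Markov's inequality. After the first group of epochs, $h<r^2/(2R^2)$ with probability at least $1-\delta/2$. By (3), $R\|w-w^*\|<r$ from then on.

Every later list then contains all structures active at $w^*$. For r-lists this follows from the Lipschitz property. For k-best lists it follows from Lemma 1, because $X_r=0$ implies $G_n(w^*)\ge r$. With probability at least $1-\delta/2$, the second group of epochs draws every example. Then (4) gives $w=w^*$. ∎

Using only $X_r\le N$ and choosing $r=\varepsilon/4$, part (a) recovers the rate of [5] up to a logarithm. Part (b) has the form of the rate for a loss smoothed at scale r [6], but it ends at the exact minimizer of the original objective.

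### 4.2. The optimal number of epochs

Put $\chi=CR^2/r$.

**Theorem 2.** *(a) There is an algorithm using r-lists that returns $w^*$ with probability at least $1-\delta$ after $O(\sqrt{1+\chi}\,\mathcal L^2)$ epochs, where $\mathcal L=\ln\big(2N(1+\chi)(1+\Lambda/r)/\delta\big)$.*

*(b) Let N, C, R, r satisfy $\chi\ge64$. There is a distribution over data sets, with $\Lambda\le2N\chi r$, such that the following holds. Any randomized algorithm that sees the data only through r-lists, and makes fewer than $N\lfloor\sqrt\chi/8\rfloor$ calls, returns $w^*$ with probability at most 1/10.*

*Proof.* (a) Theorem 1 covers $\chi\le1$, so let $\chi>1$. Define

$$\tilde P(v)=\min_w\Big(P(w)+\frac\chi2\|w-v\|^2\Big).$$

This function has minimizer $w^*$, is χ-smooth, and is $\chi/(1+\chi)$-strongly convex. Its gradient is $\chi(v-w(v))$, where $w(v)$ attains the minimum. Nesterov's method [20, Section 2.2], started at zero, satisfies

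$$\|v_j-w^*\|^2\le(2+\chi)\big(1-(1+\chi)^{-1/2}\big)^j\|w^*\|^2.$$

We have $R\|w^*\|\le CNR^2=N\chi r$. So $O(\sqrt\chi\,\mathcal L)$ gradient evaluations give $R\|v_j-w^*\|<r$, and all evaluation points have norm $O(N\chi^{3/2}r/R)$. The r-lists at $v_j$ then contain all structures active at $w^*$, so one further sweep yields $w^*$.

It remains to compute $w(v)$. This is problem (1) with $C'=C/(1+\chi)$ and with the regularizer centered at $\bar v=\chi v/(1+\chi)$. The proof of Theorem 1 applies with $\kappa=1$ and with Λ replaced by $\Lambda+R\|\bar v\|$. It finds $w(v)$ exactly in $O(\mathcal L)$ epochs, with failure probability δ divided by the number of evaluations.

(b) Let $t=\lfloor\sqrt\chi/8\rfloor$, $\rho=R/8$, and

$$a_i=\frac Ct+\frac r{\rho^2}(t+1-2i),\qquad L_i=CNR^2+\rho^2a_i,\qquad i=1,\dots,t.$$

The $a_i$ are positive and sum to C, and $L_i-L_{i+1}=2r$. Let π be a uniformly random injection of the pairs (n, i) into $\{1,\dots,d\}$. Besides the correct structure, example n has two kinds of structures:

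- structures $i=1,\dots,t$, with cost $L_i$ and $\Delta F_n(i)=\rho\,e_{\pi(n,i)}$;
- auxiliary structures of cost 0 with $\Delta F_n=Ru/2$, where u ranges over a fixed finite set of unit vectors satisfying $\max_u(-u^\top w)\ge\|w\|/2$ for all w.

At $\sum_{n,i}a_i\Delta F_n(i)$, all structures of the first kind score $CNR^2$ and the others score less. This point is therefore $w^*$. Its support is the range of π.

Fix the algorithm's random choices and run it against a modified decoder. On the j-th call for example n, this decoder reveals $\pi(n,j)$ if $j\le t$, and it ignores the structures $i>j$. We compare its answers with those of the true decoder.

If $\|w\|\ge W:=8(L_1+r)/R$, an auxiliary structure beats every structure of the first kind by at least r, so the answers agree. If $\|w\|<W$, at most $(2\rho W/r)^2$ coordinates satisfy $\rho|w_l|>r/2$. Suppose none of them is a previously unrevealed value of π. Then each structure $i>j$ scores at least r below structure j, and the answers again agree.

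Unrevealed values are uniform over at least $d-Nt$ coordinates. So the two runs differ with probability at most $(Nt)^2(2\rho W/r)^2/(d-Nt)$. After fewer than Nt calls some value is still unrevealed, so the modified run returns $w^*$ with probability at most $Nt/(d-Nt)$. Taking d large completes the proof. ∎

### 4.3. The influence of k under perturbed costs

We now relate depth to list length. From here on, lists are k-best lists and

$$p=\lfloor\log_2k\rfloor+1 .$$

**Lemma 2.** *Let $Z\subseteq\{0,1\}^m$, let $b:Z\to\mathbb R$, and let $\xi_1,\dots,\xi_m$ be independent with densities at most φ. Let Γ be the difference between the largest and the (k+1)-th largest of the values $b(z)+\xi^\top z$, with $\Gamma=\infty$ if $|Z|\le k$. Then for every $\Delta>0$,*

$$\Pr(\Gamma\le\Delta)\le(16\,m\varphi\Delta)^p.$$

The proof is in the Appendix. The exponent cannot be increased. Indeed, take $Z=\{0,1\}^p$, $b=0$ and ξ uniform on $[-1,1]^p$. For $\Delta\le1$, all $2^p\ge k+1$ values lie within Δ of each other with probability at least $(\Delta/p)^p$.

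Consider sequences of length at most T over $q\ge2$ labels, and let $0<\sigma\le1$. The *perturbed Hamming cost* is

$$L(y^n,y)=\sum_{i:\,y_i\ne y^n_i}c_{n,i,y_i},$$

where the weights $c_{n,i,a}$ are independent and uniform on $[1,1+\sigma]$. They are drawn once, independently of the data, and $w^*$ denotes the optimum for this cost. Relative to the Hamming cost, the normalized objective $P/(CN)$ changes by at most σT.

Put $m=T(q-1)$, and encode a sequence by the indicator vector of its wrong position–label pairs. Then $|\mathcal Y_n|\le2^m$. For every w independent of the weights of example n, Lemma 2 gives

$$\Pr\big(G_n(w)\le\Delta\big)\le(16m\Delta/\sigma)^p. \tag{6}$$

**Theorem 3.** *Take any N labeled sequences, with features of any dimension, and use the perturbed Hamming cost. Suppose that $\eta:=288\,m^2R\sqrt{C/\sigma}\le1$. After Q epochs, Algorithm 1 with k-best lists satisfies*

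$$\frac{\mathbb E\,h}{CN}\le3T\,e^{-Q/2}+\eta^{\,p+1}.$$

*After $3\ln(2N/(\sigma\delta))+2$ epochs it holds $w=w^*$ with probability at least $1-\delta-12N\eta^p$.*

The difficulty is that $w^*$ and the iterates depend on the weights, so (6) does not apply to them. A union bound over w would introduce the dimension. We instead compare with a Gaussian point that is independent of the relevant weights.

*Proof.* Let $r=9mR\sqrt{C\sigma}=\sigma\eta/(32m)$. Then $r\ge CR^2$, so $\kappa=1$. Also $\Lambda+r\le3T$.

For a set J of $j\ge1$ examples, let $A_J$ be the event that some w satisfies

$$\|w-w^*\|^2<2Crj\qquad\text{and}\qquad G_n(w)<r\ \text{ for all }n\in J.$$

We claim that

$$\Pr(A_J)\le(4\eta^p)^j. \tag{7}$$

Let $P_J$ be the objective in which all weights of the examples in J are replaced by 1. Its minimizer $w_J$ is independent of those weights. We have $0\le P-P_J\le Cjm\sigma$. Adding the strong convexity inequalities for P and $P_J$ gives $\|w^*-w_J\|^2\le Cjm\sigma$. Since $2r\le m\sigma$, a witness w for $A_J$ satisfies

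$$\|w-w_J\|^2\le4Cjm\sigma. \tag{8}$$

Let $g\sim\mathcal N(0,\tau^2I)$ be independent of everything else, with $\tau^2=r^2/(24mR^2)$. Define

$$K=\{z:\ |z^\top\Delta F_n(y)|\le r/2\ \text{ for all }n\in J,\ y\in\mathcal Y_n\}.$$

The vector g violates each of these at most $j2^m$ constraints with probability at most $2e^{-3m}\le2^{-m-1}$. Šidák's inequality [21] states that, under a centered Gaussian law, an intersection of symmetric slabs has probability at least the product of their probabilities. Hence $\Pr(g\in K)\ge2^{-j}$.

By the symmetry of K, for every x,

$$\Pr(g\in x+K)=e^{-\|x\|^2/(2\tau^2)}\,\mathbb E\big[\mathbf 1_K(g)\cosh(x^\top g/\tau^2)\big]\ge e^{-\|x\|^2/(2\tau^2)}\,2^{-j}.$$

For $x=w-w_J$, inequality (8) gives $\|x\|^2/(2\tau^2)\le48j/81\le j\ln2$. On $w+K$, every score of an example in J is within r/2 of its value at w, so all these examples have depth below 2r. Therefore, for any weights in $A_J$,

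$$\Pr\nolimits_g\big(G_n(w_J+g)\le2r\ \text{ for all }n\in J\big)\ge4^{-j}.$$

On the other hand, $w_J+g$ is independent of the weights of J, and these are independent across examples. By (6), the same event has unconditional probability at most $(32mr/\sigma)^{pj}=\eta^{pj}$. This proves (7).

Let $j^*$ be the largest size of a set J for which $A_J$ holds, or 0 if there is none. If the expression defining $X_r$ is positive at w, then w witnesses $A_J$ for its own set J of shallow lists. Hence $X_r\le j^*$. By (7),

$$\mathbb E\,2^{j^*}\le\sum_{J\subseteq\{1,\dots,N\}}(8\eta^p)^{|J|}\le e^{8N\eta^p}.$$

Jensen's inequality gives $\mathbb E\,j^*\le12N\eta^p$. Thus both $\mathbb E\,X_r$ and $\Pr(X_r>0)$ are at most $12N\eta^p$. Both statements now follow from Theorem 1, using $24r\le\eta$ and $4CR^2(\Lambda+r)/r^2\le1/\sigma$. ∎

If $\eta\le2^{-a}$, then $\eta^p\le k^{-a}$. So for a fixed, sufficiently small C, lists of size $O(N^{1/a})$ give the exact optimum in $O(\log N)$ epochs with probability 0.99. If $C=O(N^{-\beta})$ for some β > 0, with m, R and σ fixed, the constant list size $k=2^{\lfloor2/\beta\rfloor}$ succeeds with probability tending to one.

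### 4.4. Training in one pass

Now let the examples be independent and identically distributed, with perturbed Hamming costs. Fix λ > 0. The batch SVM on the first n examples is

$$\hat w_n=\arg\min_w\ \frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\ell_i(w),$$

which is problem (1) with $C=1/(\lambda n)$. Algorithm 2 keeps full access to the first $n_0$ examples. Every later example is decoded once and is thereafter represented by its list alone.

**Algorithm 2: One-pass k-best LaRank**

```
S_i ← Y_i for i ≤ n₀;  w_{n₀} ← ŵ_{n₀}
for n = n₀+1, n₀+2, …
    S_n ← k-best list of example n at w_{n−1}
    w_n ← argmin_w  (λ/2)‖w‖² + (1/n) Σ_{i≤n} ℓ_i^S(w)
```

**Theorem 4.** *Let $A=p\,\big(192\,mR^2/(\sigma\lambda)\big)^2$. For every distribution of examples and every $n_0\ge1$,*

$$\Pr\big(w_n\ne\hat w_n\text{ for some }n\ge n_0\big)\le\sum_{n\ge n_0}(A/n)^{p/2}.$$

*The series converges for $k\ge4$. In particular, for k = 4 and $n_0\ge9A^3/\delta^2$, the online and batch solutions coincide at all times $n\ge n_0$ with probability at least $1-\delta$.*

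*Proof.* Let $w^\circ$ minimize $\frac\lambda2\|w\|^2+\mathbb E\,\ell_1(w)$. By Lemma 2 with k = 1, each $\ell_i$ is almost surely differentiable at $w^\circ$. Its gradient $g_i$ satisfies $\|g_i\|\le R$ and, by dominated convergence, $\mathbb E\,g_i=-\lambda w^\circ$. Put $Z_n=\frac1n\sum_{i\le n}(g_i+\lambda w^\circ)$. Strong convexity gives

$$\|\hat w_n-w^\circ\|\le\|Z_n\|/\lambda. \tag{9}$$

Call example n *stale* if its list at $\hat w_{n-1}$ omits a structure active at $\hat w_t$ for some $t\ge n$. If no example after $n_0$ is stale, induction and the remark following (4) give $w_n=\hat w_n$ for all $n\ge n_0$.

Fix $n>n_0$. Define $Z'_t$ like $Z_t$, but with example n replaced by an independent copy, and set

$$V=\sup_{t\ge n-1}\|Z'_t\|+\frac{2R}n.$$

Then V is independent of example n and bounds $\|Z_t\|$ for all $t\ge n-1$. By Lemma 1 and (9), a stale example satisfies $G_n(w^\circ)\le2RV/\lambda$.

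For independent random signs $\epsilon_i$, the Khintchine–Kahane inequality bounds the $L^{p+1}$ norm of $\sum_i\epsilon_ix_i$ by $(p\sum_i\|x_i\|^2)^{1/2}$. After symmetrization, it gives

$$\|Z'_{n-1}\|_{L^{p+1}}\le2R\sqrt{p/(n-1)}.$$

Sample means form a reverse martingale, so by Doob's inequality the supremum costs a factor at most $(p+1)/p\le2$. Hence $\|V\|_{L^p}\le6R\sqrt{p/(n-1)}$. Applying (6) conditionally on V,

$$\Pr(n\text{ is stale})\le\mathbb E\Big(\frac{32mRV}{\sigma\lambda}\Big)^p\le\Big(\frac A{n-1}\Big)^{p/2}.$$

Summing over $n>n_0$ proves the theorem. ∎

The proof bounds the expected number of stale examples among the first N by $O(\sqrt N)$ for k = 1, by $O(\log N)$ for k = 2 or 3, and by $O(1)$ for k ≥ 4. The divergence for k ≤ 3 reflects an obstruction that applies to every algorithm.

A *one-pass 3-best learner* reads the first $n_0$ examples completely. For each later example it chooses any query $u_n$, using past observations and its own randomness, and sees only the 3-best list at $u_n$. Its memory and computation are unrestricted. This model includes learners that use shorter lists.

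**Theorem 5.** *There is a family of distributions $D_\theta$, $\theta\in[-\frac12,\frac12]$, with T = 2, q = 3, d = 2, R = 5, σ = 1 and λ = 100, with the following property. If θ is uniformly distributed and $n_0=o(N)$, then every one-pass 3-best learner outputs $\hat w_N$ with probability tending to zero.*

On this family, Algorithm 2 with k = 4 succeeds with probability tending to one whenever $n_0\to\infty$, however slowly.

The proof, given in the Appendix, rests on the following observation. At time n, any query typically misses $w^\circ$ by order $n^{-1/2}$. With probability of order 1/n, two positions are both close enough to a tie for this error to reverse them. The sequence that is eventually active is then ranked fourth or lower.

## 5. Results and discussion

The table summarizes the conditions under which the exact optimum is obtained.

| Data | Lists | Decoding needed |
|---|---|---|
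| Arbitrary | depth r | $\tilde\Theta(1+\sqrt{CR^2/r})$ epochs |
| Arbitrary, perturbed costs, $\eta\le2^{-a}$ | $k=O(N^{1/a})$ | $O(\log(N/\sigma))$ epochs |
| i.i.d., perturbed costs, fixed λ | k ≥ 4 | one pass after a constant warm-up |
| i.i.d., perturbed costs, fixed λ | k ≤ 3 | one pass can fail after any warm-up of size o(N) |

The exponent $\lfloor\log_2k\rfloor+1$ arises because j independent near-ties produce $2^j$ competitive sequences. Each doubling of the list therefore covers one more simultaneous ambiguity. These diminishing returns are consistent with the preference for small k reported in [1].

The results have the following limits.

- We count decoder calls, with one list counted as one call. The cost of solving the restricted quadratic programs is not included, and r-lists can be long.
- The constants are conservative. Theorem 3 requires much smaller values of C than those used in [1].
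- Some restriction on C is needed for short lists to be deep. If every wrong position–label pair has its own orthonormal feature and $C\ge2(q-1)$, all sequences tie at the optimum.
- The theorems concern optimization. They do not explain the decline in test F-measure that [1] observed at k = 10.

## 6. Conclusion

The depth of a decoded list controls the convergence of max-margin training as a smoothing parameter would, while preserving the exact optimum. We determined the resulting number of epochs up to logarithmic factors. Under perturbed Hamming costs, depth is governed by the exponent ⌊log₂k⌋ + 1. This gives dimension-free guarantees that improve with k, and it shows that four is the smallest list size that guarantees exact one-pass training.

## Appendix

**Proof of Lemma 2.** Since Γ is nondecreasing in k, we may assume $k=2^{p-1}$. We may also assume $|Z|>k$, so that $p\le m$. Define a distribution on Z by

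$$\nu_\xi(z)\propto\exp\big((b(z)+\xi^\top z)/\Delta\big).$$

Let μ be its mean and Σ its covariance matrix. The Jacobian of μ with respect to ξ is Σ/Δ. Given ξ, draw $z_0,\dots,z_p$ independently from $\nu_\xi$. We bound the probability that they are affinely independent from above and from below.

*Upper bound.* Fix a set I of p coordinates, and fix ξ outside I. If the projection of Z onto I does not affinely span $\mathbb R^I$, the principal minor $\det\Sigma_I$ vanishes. Otherwise $\Sigma_I$ is positive definite everywhere. The map $\xi_I\mapsto\mu_I$ is then the gradient of a strictly convex function, so it is injective. Its image lies in $[0,1]^I$, and a change of variables gives $\int\det(\Sigma_I/\Delta)\,d\xi_I\le1$. In both cases,

$$\mathbb E\det\Sigma_I\le(\varphi\Delta)^p.$$

Let $D_I$ be the determinant with rows $(1,(z_j)_I)$, $j=0,\dots,p$. Expanding it and using the independence of the rows gives

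$$\mathbb E[D_I^2\mid\xi]=(p+1)!\,\det\Sigma_I.$$

If the points are affinely independent, some $D_I$ is a nonzero integer. Therefore

$$\Pr(\text{affinely independent})\le(p+1)!\binom mp(\varphi\Delta)^p\le(p+1)(m\varphi\Delta)^p.$$

*Lower bound.* Suppose $\Gamma\le\Delta$. Scale the masses of $\nu_\xi$ so that the largest is 1. Then at least k + 1 points have mass at least 1/e. An affine subspace of dimension j contains at most $2^j$ points of the cube, because it projects injectively onto some j coordinates. For $j\le p-1$, a sample therefore falls outside such a subspace with probability at least

$$\frac{k+1-2^j}{e(k+1)}.$$

This is at least $1/(2e)$ for $j\le p-2$, and at least $2^{-p}/e$ for $j=p-1$. Drawing the points in turn, they are affinely independent with probability at least $2(4e)^{-p}$.

Combining the two bounds,

$$\Pr(\Gamma\le\Delta)\le\frac{p+1}2(4e\,m\varphi\Delta)^p\le(16\,m\varphi\Delta)^p,$$

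since $(p+1)/2\le2^{p/2}$ and $4\sqrt2\,e<16$. ∎

**Proof of Theorem 5.** The labels are 0, +1 and −1, and the correct sequence is always (0, 0). An input consists of a sign b with mean θ and four independent variables $\zeta_y$, uniform on [−1, 1] and indexed by $y\in\{\pm1\}^2$. Define

$$F(x,y)=(y_1+y_2-b,\ \zeta_y)\quad\text{for }y\in\{\pm1\}^2,$$

and $F(x,y)=0$ otherwise. The score of y is its cost plus $w^\top F(x,y)$. We have $\|F\|\le\sqrt{10}$, and R = 5 is a valid diameter bound.

*Step 1: the population optimum.* The population objective is even in $w_2$, so $w^\circ=(\omega(\theta),0)$. Also $\|w^\circ\|\le\sqrt{10}/100$. Whenever $\|w\|\le1/10$, replacing all zeros of a sequence by signs raises its score by more than 1/2. So near $w^\circ$, on the first axis, the expected loss is

$$-\theta w_1+2\,\mathbb E\max\{c+w_1,\ c'-w_1\},$$

where c and c′ are independent and uniform on [1, 2]. The derivative ψ of the second term is odd, nondecreasing and 8-Lipschitz. Optimality gives $\theta=100\,\omega+\psi(\omega)$. Hence

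$$|\omega|\le\tfrac1{200},\qquad|\theta-\theta'|\le108\,|\omega(\theta)-\omega(\theta')|. \tag{10}$$

*Step 2: most queries are inaccurate.* Fix $\varepsilon\in(0,1/10)$ and put $\delta_n=\varepsilon/\sqrt n$. Call n *far* if $|u_{n,1}-\omega(\theta)|>\delta_n$.

By (10), for a given query the values of θ for which n is not far lie in an interval of length $216\delta_n$. Let Y count the positive signs among $b_1,\dots,b_n$. Given Y, the law of $u_n$ does not depend on θ. Moreover $\Pr_\theta(Y=j)=O(n^{-1/2})$, uniformly in j and θ. Summing over the n + 1 values of Y and integrating over θ,

$$\Pr(n\text{ is not far})\le(n+1)\cdot O(n^{-1/2})\cdot216\,\delta_n\le c_0\varepsilon$$

for an absolute constant $c_0$.

Let $\mathcal I=\{n:n_0<n\le\varepsilon^4N\}$ and $H=\sum_{n\in\mathcal I}1/n$. Since $n_0=o(N)$, we have $H\to\infty$. By Markov's inequality, with probability at least $1-2c_0\varepsilon$,

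$$\sum_{n\in\mathcal I,\ n\text{ far}}\frac1n\ge\frac H2. \tag{11}$$

*Step 3: many active sequences are never seen.* For a far $n\in\mathcal I$, let a be the sign of $u_{n,1}-\omega$, and let $\bar y_n=(-a,-a)$. Let $a'=1$ if $u_{n,2}\ge0$, and $a'=-1$ otherwise. Call n *hidden* if both of the following hold:

1. At each position $i=1,2$, we have $c_{n,i,-a}-c_{n,i,a}-2a\omega\in[\delta_n,2\delta_n]$.
2. We have $a'\zeta_{n,\bar y_n}<0$, while $a'\zeta_{n,y}>0$ for the other three $y\in\{\pm1\}^2$.

The quantity in condition 1 is the advantage of label −a over label a at $w^\circ$. Moving the first coordinate to $u_{n,1}$ lowers it by more than $2\delta_n$, making it negative. By condition 2, the second coordinate of the query cannot favor $\bar y_n$. So at $u_n$ three sequences strictly beat $\bar y_n$, and the list does not depend on $|\zeta_{n,\bar y_n}|$.

At $w^\circ$, however, $\bar y_n$ beats every other sequence by at least $\delta_n\ge1/(\varepsilon\sqrt N)$. It is therefore the only active sequence throughout the ball $\mathcal B$ of radius $1/(6\varepsilon\sqrt N)$ around $w^\circ$. By (9) and Chebyshev's inequality, $\Pr(\hat w_N\notin\mathcal B)\le\varepsilon^2$.

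The density of $c-c'$ is at least 1/2 on $[-\frac12,\frac12]$. Given θ and the past, a far index is thus hidden with probability

$$p_n\ge\frac{(\delta_n/2)^2}{16}=\frac{\varepsilon^2}{64n}.$$

Put $p_n=0$ for all other indices, and let M be the number of hidden indices. Successive conditioning gives $\mathbb E\exp(-M+\frac12\sum_np_n)\le1$. On the event (11), $\frac12\sum_np_n\ge2M_0$, where $M_0=\varepsilon^2H/512$. Hence

$$\Pr(M\le M_0)\le2c_0\varepsilon+e^{-M_0}.$$

*Step 4: the unseen features move the optimum.* Condition on θ, the learner's randomness, and all the data except the magnitudes $|\zeta_{n,\bar y_n}|$ of the hidden indices. By induction on n, changing these magnitudes changes no query, no list and no hidden index. They are therefore conditionally independent and uniform on [0, 1], and the learner's output v is fixed.

Suppose $v=\hat w_N\in\mathcal B$. The second coordinate of the optimality condition reads

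$$-\sum_{n\text{ hidden}}\zeta_{n,\bar y_n}\ \in\ \lambda Nv_2+\sum_{n\text{ not hidden}}\{g_2:g\in\partial\ell_n(v)\}. \tag{12}$$

Each loss is differentiable outside finitely many lines. Given the inputs, the offsets of these lines have densities and are independent across examples. Almost surely, then, no point of the plane lies on such lines for three different examples.

So at most two sets on the right of (12) contain more than one point, and each of them lies in [−1, 1]. The right side is thus a fixed interval of length at most 4. The left side is a sum of M independent uniform variables with fixed signs. By the Berry–Esseen theorem, (12) has conditional probability $O(M^{-1/2})$.

Altogether,

$$\Pr(v=\hat w_N)\le2c_0\varepsilon+\varepsilon^2+e^{-M_0}+O(M_0^{-1/2}).$$

Let $N\to\infty$ and then $\varepsilon\to0$. ∎
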